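# SUPEREFFICIENCY AND A KRAFT INEQUALITY FOR KULLBACK–LEIBLER RISK

Claude

*Autonomous unpublished manuscript*

Barron and Hengartner showed that, in a $k$-parameter family with a root-$n$ consistent estimator and under a finiteness condition, the Kullback–Leibler risk of an estimator is asymptotically below $k/2n$ only on a Lebesgue null set. We study the same question for i.i.d. sampling from arbitrary densities, with no model assumed. Say that an estimator attains $c/2n$ at a density if its risk, summed over any range of large sample sizes, exceeds the corresponding sum of $c/2n$ by at most a constant. We prove that some density estimator attains $c/2n$ at every point of a set if and only if the set is a countable union of sets satisfying a $c$-dimensional packing condition in the Hellinger metric. In particular, the densities at which an estimator has asymptotic risk at most $c/2n$ form a set of packing dimension at most $c$, and this is sharp for every real $c\ge1$. The main tool is a Kraft inequality for cumulative risks over disjoint balls of unequal radii.

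*Key words and phrases.* Superefficiency, Kullback–Leibler loss, Kraft inequality, Hellinger metric, packing dimension.

## 1. Introduction.

Statistics and information theory each have a principle that no procedure does well everywhere. In statistics it is the theorem of Le Cam (1953) and Bahadur (1964) that superefficiency is confined to a null set. In information theory it is Kraft's inequality, which underlies the redundancy bound of Rissanen (1984, 1986). Barron and Hengartner (1998) derived a form of the first principle from the second. Kraft's inequality, however, also has a converse, and so it tells exactly which code lengths are possible. The purpose of this paper is to obtain a statement of that kind for estimation.

Let $\nu$ be a $\sigma$-finite measure on a countably generated sample space $\mathbf X$, and let $\mathscr H$ be the set of all probability densities with respect to $\nu$. It is complete and separable in the Hellinger metric $h(p,q)=\|\sqrt p-\sqrt q\|_2$. Closed balls are written $B(p,r)$. The observations $X_1,X_2,\dots$ are i.i.d. with density $p$. An *estimator* is a sequence of jointly measurable densities $\hat p_n(\cdot\,;X^n)$, $n\ge0$. With $D(p\|q)=\int p\log(p/q)\,d\nu$, its risk and cumulative risk are

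$$R_n(p)=\mathbb E_pD(p\|\hat p_n),\qquad R(p;s,t)=\sum_{s\le l<t}R_l(p),$$

where $s$ and $t$ need not be integers.

Barron and Hengartner consider a family $\{p_\theta:\theta\in\Theta\subset\mathbb R^k\}$ whose parameter can be estimated at rate $n^{-1/2}$, and for which some density $q_0$ on some $\mathbf X^m$ makes every $D(p_\theta^m\|q_0)$ finite. Their main theorem says that $\{\theta:\limsup_n nR_n(p_\theta)<k/2\}$ has Lebesgue measure zero. We ask on which sets a prescribed level of risk can be achieved.

**DEFINITION 1 (Risk budgets).** A *budget* is a nonnegative sequence $b=(b_l)_{l\ge0}$ with $b_0=0$ and $\sup_l lb_l<\infty$. An estimator *meets* $b$ at $p$ if there are finite $m$ and $C\ge0$ such that

$$\sum_{l=n}^{N-1}\{R_l(p)-b_l\}\le C\qquad\text{for all }N>n\ge m.\tag{1}$$

It meets $b$ *uniformly* on $\mathscr P\subset\mathscr H$ if (1) holds with $m=0$ and one $C$ for all $p\in\mathscr P$. The *gauge* of $b$ is

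$$g(r)=\exp\Big\{-\sum_{l<r^{-2}}b_l\Big\},\qquad r>0.$$

The gauge is nondecreasing, equals 1 for $r\ge1$, and satisfies

$$g(2r)\le2^\gamma g(r)\tag{2}$$

for some $\gamma>0$. For the budget $c/2n$, the gauge is within constant factors of $\min(r,1)^c$. That budget is met at $p$ whenever $\limsup_n nR_n(p)<c/2$.

**DEFINITION 2 (Thin sets).** A *packing* is a finite family of centers and positive radii $(p_i,r_i)$ with $h(p_i,p_j)>r_i+r_j$ for $i\ne j$. A set $\mathscr P\subset\mathscr H$ is *$g$-thin* if there is a constant $C$ such that

$$\sum_i g(r_i)\le Cg(\rho)\tag{3}$$

for every $\rho>0$ and every packing whose radii are at most $\rho$ and whose centers lie in $\mathscr P$ and in a common ball of radius $\rho$.

Our main result, Theorem 3, is that *some estimator meets a budget uniformly on $\mathscr P$ if and only if $\mathscr P$ is $g$-thin, and some estimator meets it at every point of $\mathscr P$ if and only if $\mathscr P$ is a countable union of $g$-thin sets.* Nothing is assumed about $\mathscr P$. The divergences between its members may all be infinite, and no constant factor in the risk is lost in either direction.

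Three consequences follow. First, for every estimator the set $\{p:\limsup_n nR_n(p)\le c/2\}$ has Hellinger packing dimension at most $c$. Second, the theorem of Barron and Hengartner holds without its finiteness condition, and with a dimension bound on the exceptional set at each level $c<k$. Third, every estimator is matched by one Bayes estimator, up to a bounded amount of cumulative risk, at each density where its risk is $O(1/n)$.

The lower bounds apply to all estimators, including plug-in estimators. The converse uses density estimators that may leave the model, and it controls sums of risks as in (1). Example 3 shows that it would be false for the individual risks. We do not treat dependent data, or the compression half of Barron and Hengartner's Proposition 1.

Section 2 gives the parametric statement and discusses earlier work. Section 3 proves the Kraft inequality, and Section 4 proves the characterization. Section 5 concerns Bayes estimators. Three lemmas are collected in the Appendix.

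## 2. Superefficiency in parametric families.

We begin in the setting of Barron and Hengartner and keep only the first of their two assumptions.

**ASSUMPTION A (Estimability).** To each bounded $K\subset\Theta$ there correspond estimators $\tilde\theta_n$ such that $\sqrt n(\tilde\theta_n-\theta)$ is tight under $p_\theta$ for Lebesgue almost every $\theta\in K$.

Call a set *$r$-separated* if its distinct points are more than $r$ apart. The *packing dimension* of a set is the infimum of those $s$ for which it is a countable union of sets whose $r$-separated subsets have $O(r^{-s})$ points as $r\to0$. It is at least the Hausdorff dimension. We use the standard inequalities

$$h^2(p,q)\le D(p\|q),\qquad \sup_G|P^n(G)-Q^n(G)|\le\sqrt n\,h(p,q).\tag{4}$$

**PROPOSITION 1.** *Under Assumption A there is a Lebesgue null set $\Theta_0$, depending only on the family, with the following property. For every estimator and every budget, the set of $\theta\in\Theta\setminus\Theta_0$ at which the budget is met is a countable union of sets $T$ satisfying*

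$$\sup\sum_i g(r_i)<\infty,\tag{5}$$

*where the supremum is over Euclidean packings with centers in $T$. Consequently:*

(i) *For every $c\ge0$, the set $\{\theta\in\Theta\setminus\Theta_0:\limsup_n nR_n(p_\theta)\le c/2\}$ has packing dimension at most $c$.*

(ii) *If $\sup_N\sum_{l=1}^N(k/2l-b_l)=\infty$, then $b$ is met only on a Lebesgue null set.*

*If the tightness in Assumption A holds at every parameter value, one may take $\Theta_0=\varnothing$.*

**REMARK.** Taking $c=k-1/j$ in (i), for $j=1,2,\dots$, recovers the theorem of Barron and Hengartner. The proof uses Theorem 3, which is established independently below.

**PROOF OF PROPOSITION 1.** Let $\Theta_0$ be the union of the exceptional sets in Assumption A for $K=\Theta\cap[-j,j]^k$, $j\ge1$. Then $\Theta\setminus\Theta_0$ is a countable union of bounded sets $T'$, each having an estimator and a constant $L$ for which

$$P_\theta^n\{\sqrt n\,\|\tilde\theta_n-\theta\|\le L\}\ge7/8,\qquad\theta\in T',\ n\ge1.$$

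Let $\theta,\eta\in T'$ and $h=h(p_\theta,p_\eta)$. If $\sqrt n\,h\le1/2$, then by (4) the displayed event for $\eta$ has $P_\theta^n$-probability at least $3/8$. It therefore meets the event for $\theta$, and $\|\theta-\eta\|\le2L/\sqrt n$. Take $n=\lfloor1/(4h^2)\rfloor$ if $0<h\le1/2$, let $n\to\infty$ if $h=0$, and use boundedness of $T'$ if $h>1/2$. We obtain $\Lambda\ge1$ with

$$\|\theta-\eta\|\le\Lambda h(p_\theta,p_\eta),\qquad\theta,\eta\in T'.$$

By Theorem 3, the part of $T'$ where the budget is met is a countable union of sets $T$ with $\{p_\theta:\theta\in T\}$ $g$-thin. A Euclidean packing $(\theta_i,r_i)$ of $T$ gives the Hellinger packing $(p_{\theta_i},\min(r_i,1)/\Lambda)$. Now (2), and (3) with $\rho=2$, give (5).

By (5), a $2r$-separated subset of $T$ has $O(1/g(r))$ points. Applying this to the budgets $c'/2n$ with $c'>c$ proves (i). It also bounds the outer Lebesgue measure of $T$ by a constant times $r^k/g(r)$. Under the hypothesis of (ii), this quantity has limit inferior zero as $r\to0$. □

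The closest earlier lower bounds use balls of one radius at a time. This is the case for Rissanen (1986) and for Barron and Hengartner (1998), whose metric-space results measure negligibility against the covering numbers of a given model. Merhav and Feder (1995) instead measure the exceptional set with a capacity-achieving prior. Haussler and Opper (1997) bound cumulative risk below by Hellinger entropy, and under an integrability condition they find the minimax value to be asymptotic to $(d/2)\log n$ in metric dimension $d$. Once the initial risks are controlled, single-radius arguments of this kind also lead to dimension bounds such as (i). The additional content of (3) is that it allows unequal radii, and this is what makes it sufficient. Example 1 exhibits two sets with the same covering bounds for which Theorem 3 gives opposite answers.

Minimax Kullback–Leibler risk has been related to metric entropy, up to constant factors, by Yang and Barron (1999), by Jia, Polyanskiy and Wu (2023) for Gaussian mixtures, and by Mourtada (2023) for Gaussian shifts. These results use a comparison of $D$ with a squared metric. Compton, Lugosi, Mourtada, Qian and Zhivotovskiy (2026) obtain upper bounds for convex classes from ratio covers. Superefficiency concerns the leading constant, so it requires bounds with additive errors.

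Vovk (2009) proves that, in regular one-parameter models, superefficiency defined through tail probabilities occurs at only countably many points. Wu and Verdú (2011) relate the scaled Bayes risk in Gaussian noise to the information dimension of the prior. For the Cantor prior they find that it oscillates with the noise level, which is one reason to sum over sample sizes in Definition 1.

## 3. A Kraft inequality in Hellinger space.

Fix an estimator. For $A\ge1$ and an integer $m\ge1$, let

$$\mathscr G(A,m)=\{p\in\mathscr H:R(p;s,2s)\le A\text{ for all real }s\ge m\}.$$

Every density with $R_n(p)=O(1/n)$ belongs to one of these sets. The next theorem says that the risk accumulated up to sample size $r^{-2}$ behaves as a code length for the ball $B(p,r)$.

**THEOREM 2.** *There is a constant $C_A$, depending only on $A$, such that the following holds for every estimator, all integers $n\ge m\ge1$, and every packing $(p_i,r_i)$ with $p_i\in\mathscr G(A,m)$ and $r_i\le n^{-1/2}$.*

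(i) *For every probability density $q_0$ on $\mathbf X^n$,*

$$\sum_i\exp\{-D(p_i^n\|q_0)-R(p_i;n,r_i^{-2})\}\le C_A.$$

(ii) *If $n\ge32m$ and the centers lie in a ball of radius $n^{-1/2}$, then*

$$\sum_i\exp\{-R(p_i;n,r_i^{-2})\}\le C_A.$$

**REMARK.** One would like to attach disjoint events to the centers and add their probabilities. But a test for the $i$th ball based on about $r_i^{-2}$ observations errs with constant probability. A center with a small radius may face such a test at every coarser scale, and the accumulated errors would change the leading constant. The proof therefore uses a process $W$ that loses mass whenever a test accepts and receives part of the expected loss in advance. The advance pays for the errors at all other centers. The remaining losses total at most 1.

**PROOF OF THEOREM 2.** Averaging $\hat p_l$ over permutations of $X_1,\dots,X_l$ increases no risk, by convexity. We may therefore assume that each $\hat p_l$ is symmetric in the data. In proving (i), we may also discard centers with $D(p_i^n\|q_0)=\infty$.

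Let $Q$ be the law on $\mathbf X^\infty$ under which $X^n$ has density $q_0$ and, for $l\ge n$, $X_{l+1}$ has conditional density $\hat p_l$. These kernels define conditional probabilities under $Q$ for every past of length at least $n$. Write $P_i,\mathbb E_i$ for i.i.d. sampling from $p_i$. Put $n_j=2^jn$ and $\mathscr F_j=\sigma(X^{n_j})$. The chain rule gives

$$D\big(P_i|_{\mathscr F_j}\,\big\|\,Q|_{\mathscr F_j}\big)=D(p_i^n\|q_0)+R(p_i;n,n_j).\tag{6}$$

*Step 1: Tests.* For $j\ge1$, let $\bar p_j$ be the average of $\hat p_l$ over $n_{j-1}\le l<n_j$. It can be computed from $n_j$ observations. By convexity and (4), $\mathbb E_ph^2(p,\bar p_j)\le2A/n_j$ on $\mathscr G(A,m)$.

Let $j_i$ be the least $j$ with $n_j\ge128A/r_i^2$. Then $j_i\ge1$, $n_{j_i}<256A/r_i^2$, and Markov's inequality gives

$$P_{i'}\{h(p_{i'},\bar p_{j_i})>r_i/2\}\le1/16\qquad\text{for all }i,i'.$$

We amplify this by the usual majority vote. For an integer $v\ge2$, divide the observations numbered $n_{j_i}+1,\dots,n_{j_i+v}$ into $2^v-1$ consecutive blocks of length $n_{j_i}$, and compute $\bar p_{j_i}$ from each block separately. Let $E_{i,v}$ be the event that a majority of these estimates lie in $B(p_i,r_i/2)$. Under i.i.d. sampling it is independent of $\mathscr F_{j_i}$. A union bound over the possible majorities gives

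$$P_i(E_{i,v}^c)\le\varepsilon_v,\qquad P_{i'}(E_{i,v})\le\varepsilon_v\quad(i'\ne i),\tag{7}$$

where $\varepsilon_v=2^{2^v}16^{-2^{v-1}}=2^{-2^v}$. Two majorities share a block and the balls are disjoint. Hence

$$\text{for fixed }j\text{ and }v,\text{ the events }E_{i,v}\text{ with }j_i=j\text{ are disjoint.}\tag{8}$$

*Step 2: The length of each test.* Define the $\mathscr F_{j_i}$-measurable variables

$$\kappa_{i,v}=Q(E_{i,v}\mid\mathscr F_{j_i}),\qquad v_i=\inf\{v\ge2:\kappa_{i,v}\ge4^v\varepsilon_v\}.$$

We claim that, for a constant $C'_A$ depending only on $A$,

$$\mathbb E_i2^{v_i}\le C'_A.\tag{9}$$

Fix $i$ and write $j=j_i$. For $s\ge0$ put

$$d_l=D(p_i\|\hat p_l),\qquad S_s=\sum_{n_{j+s}\le l<n_{j+s+1}}d_l,\qquad Y_s=\mathbb E_i\big(\sqrt{S_s}\mid\mathscr F_j\big).$$

Then $\mathbb E_iS_s\le A$, and $S_s$ is symmetric in the first $2^sn_j$ observations. Split these into $2^s$ blocks of length $n_j$. The centered conditional expectations of $\sqrt{S_s}$ given the individual blocks are its projections on mutually orthogonal subspaces of $L^2(P_i)$. By symmetry they have equal norms, so Bessel's inequality gives $\operatorname{Var}_i(Y_s)\le2^{-s}A$. By Minkowski's inequality,

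$$Z=\sum_{s\ge0}|Y_s-\mathbb E_iY_s|\qquad\text{satisfies}\qquad\mathbb E_iZ^2\le16A.$$

Given $\mathscr F_j$, the conditional mean of $(\sum_{s<v}S_s)^{1/2}$ is at most $\sum_{s<v}Y_s\le v\sqrt A+Z$. Set $u=16(v\sqrt A+Z)^2$. The event $G=\{\sum_{s<v}S_s\le u\}$ then has conditional $P_i$-probability at least $3/4$, almost surely.

Condition on the first $n_j$ observations, so that $u$ is fixed. Define a law $P'$ for the subsequent observations up to time $n_{j+v}$ by drawing $X_{l+1}$ from $p_i$ if $d_{n_j}+\dots+d_l\le u$, and from $\hat p_l$ otherwise. By the chain rule, the divergence of $P'$ from the conditional law of these observations under $Q$ is at most $u$. Also, $P'$ agrees on $G$ with the conditional law under $P_i$, so (7) gives $P'(E_{i,v})\ge1/2$. Restricting the divergence to this event and its complement yields

$$u\ge\tfrac12\log(1/\kappa_{i,v})-\log2.$$

Consequently, $P_i$-almost surely, $v_i\le v$ whenever

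$$2^v\log2\ge(v+1)\log4+64Av^2+64Z^2.$$

Choose $v_0=v_0(A)\ge2$ such that the first two terms on the right total at most $2^{v-1}$ for all $v\ge v_0$. Since $\log2>5/8$, it suffices that $v\ge v_0$ and $2^v\ge512Z^2$. Thus $2^{v_i}\le2^{v_0}+1024Z^2$, which proves (9).

*Step 3: The process $W$.* Put $a_i=\varepsilon_{v_i}$ and $E_i=E_{i,v_i}$, with $a_i=0$ and $\mathbf 1_{E_i}=0$ when $v_i=\infty$. Define the $\mathscr F_j$-measurable variables

$$\alpha_j=\sum_{i:\,j_i=j}a_i,\qquad\delta_j=\sum_{i:\,j_i+v_i=j}2^{-v_i}\mathbf 1_{E_i}.$$

When $v_i$ is finite, $a_i\le4^{-v_i}\kappa_{i,v_i}$. Hence (8) gives $\alpha_j\le\sum_{v\ge2}4^{-v}<1$ and $\delta_j\le\sum_{v\ge2}2^{-v}=1/2$. Let

$$W_0=1,\qquad W_{j+1}=W_j(1+\alpha_j-\delta_{j+1}).$$

This process is adapted, and $W_j/2\le W_{j+1}\le2W_j$. Summing its increments and using positivity, we find

$$1+\sum_iW_{j_i}a_i\ \ge\ \sum_{j\ge0}W_j\delta_{j+1}\ \ge\ 2\sum_i4^{-v_i}W_{j_i}\mathbf 1_{E_i}.$$

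The second inequality uses $W_{j_i+v_i-1}\ge2^{1-v_i}W_{j_i}$. Take expectations under $Q$, conditioning the $i$th term on the right on $\mathscr F_{j_i}$. The right side has expectation at least $2\sum_i\mathbb E_Q(W_{j_i}a_i)$. This last sum is finite, so

$$\sum_i\mathbb E_Q(W_{j_i}a_i)\le1.\tag{10}$$

*Step 4: Change of measure.* For $0\le\alpha\le1$ and $0\le\delta\le1/2$,

$$\log_2(1+\alpha-\delta)\ge\log_2(1+\alpha)+\log_2(1-\delta)\ge\alpha-2\delta.$$

It follows that

$$\log_2W_{j_i}\ge\sum_{i':\,j_{i'}<j_i}(a_{i'}-\mathbf 1_{E_{i'}}).$$

Each index $i'$ here differs from $i$. By (7) and independence, $P_i(E_{i'}\mid\mathscr F_{j_{i'}})\le a_{i'}$. Therefore $\mathbb E_i\log W_{j_i}\ge0$. Also $\mathbb E_i\log a_i\ge-C'_A$, by (9).

Jensen's inequality gives $\mathbb E_QY\ge\exp\{\mathbb E_P\log Y-D(P\|Q)\}$ for $Y\ge0$. Apply it on $\mathscr F_{j_i}$ and use (6) to obtain

$$\mathbb E_Q(W_{j_i}a_i)\ge\exp\{-C'_A-D(p_i^n\|q_0)-R(p_i;n,n_{j_i})\}.$$

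Finally, $R(p_i;r_i^{-2},n_{j_i})\le A\lceil\log_2(256A)\rceil$. Substitution in (10) proves (i).

*Step 5: The initial density.* For (ii), let $p_*$ be the center of the given ball and put $t=\lfloor n/32\rfloor$, so that $t\ge m$ and $n\le64t$. Let $\bar p$ be the average of $\hat p_l$ over $t\le l<2t$. The event $G_i=\{D(p_i\|\bar p)\le2A/t\}$ has $P_i$-probability at least $1/2$. It depends on at most $2t$ observations and $\sqrt{2t/n}\le1/4$, so by (4) its probability under $p_*$ is at least $1/4$. Define

$$q_0(y_1,\dots,y_n)=\mathbb E_{p_*}\prod_{l=1}^n\bar p(y_l).$$

Restrict this mixture to $G_i$ and apply Jensen's inequality, as in Lemma 12 of Barron and Hengartner (1998). This gives

$$D(p_i^n\|q_0)\le\log4+2An/t\le\log4+128A.$$

Part (ii) follows from (i) on enlarging $C_A$. □

## 4. Superefficient density estimation.

We now show that the Kraft inequality is the only obstruction to meeting a budget.

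**THEOREM 3.** *Let $b$ be a budget with gauge $g$, and let $\mathscr P$ be any subset of $\mathscr H$.*

(a) *Some estimator meets $b$ uniformly on $\mathscr P$ if and only if $\mathscr P$ is $g$-thin.*

(b) *Some estimator meets $b$ at every point of $\mathscr P$ if and only if $\mathscr P$ is a countable union of $g$-thin sets.*

**REMARK 1.** By (2), thinness is preserved by bi-Lipschitz maps. Two models that are bi-Lipschitz equivalent in the Hellinger metric therefore admit exactly the same budgets, however different their likelihood ratios may be.

**REMARK 2.** The proof of necessity uses countable generation of the sample space only through separability of $\mathscr G(A,m)$. This holds in any case. Indeed, a jointly measurable estimator involves only countably many measurable sets, so its values lie in a separable subset of $\mathscr H$, whose closure contains $\mathscr G(A,m)$. Proposition 1 is thus valid on any sample space.

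**PROOF OF THEOREM 3.** *Necessity.* For positive integers $m$ and $C$, let $\mathscr S(m,C)$ be the set of densities satisfying (1). On this set,

$$R(p;s,t)\le C+\log\frac{g(s^{-1/2})}{g(t^{-1/2})},\qquad m\le s\le t.$$

In particular $\mathscr S(m,C)\subset\mathscr G(A,m)$ with $A=C+\gamma$.

Put $\rho_0=(32m)^{-1/2}$. If $\rho\le\rho_0$, then $n=\lfloor\rho^{-2}\rfloor$ satisfies $n\ge32m$ and $\rho\le n^{-1/2}\le2\rho$. For a packing of $\mathscr S(m,C)$ as in Definition 2, Theorem 2(ii) gives

$$\sum_ig(r_i)\le e^CC_A\,g(n^{-1/2})\le2^\gamma e^CC_A\,g(\rho).\tag{11}$$

For $\rho>\rho_0$ we have $g(\rho)\ge g(\rho_0)$. A subset of $\mathscr S(m,C)$ is therefore $g$-thin as soon as $\sum_ig(r_i)$ is bounded over all of its packings.

In case (a), $\mathscr P\subset\mathscr S(1,C)$ and $D(p\|\hat p_0)\le C$ on $\mathscr P$. Truncating radii at 1 does not change $g(r_i)$. Theorem 2(i), with $n=m=1$ and $q_0=\hat p_0$, supplies the required bound.

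In case (b), separability lets us cover $\mathscr P$ by countably many sets, each the intersection of some $\mathscr S(m,C)$ with a ball of the corresponding radius $\rho_0$. Since $g(r)\le g(\min(r,\rho_0))/g(\rho_0)$, the required bound for such a set follows from (11) with $\rho=\rho_0$.

*Sufficiency.* We use a mixture whose components expire at specified sample sizes, in the manner of the specialists of Freund, Schapire, Singer and Warmuth (1997).

First let $K$ be the closure of a nonempty $g$-thin set. A small displacement of the centers preserves a packing, so $K$ is $g$-thin by (2). Using equal radii in (3), we see that for $t\ge1$ an $r$-separated subset of $K$ has at most a constant times $t^\gamma$ points in any ball of radius $tr$. In particular, $K$ is compact.

Apply Lemma 6 with $f(p,r)=g(r)$ to obtain a finite measure $\lambda$ on $K\times[0,1]$. For $n\ge1$ put

$$\mu_n(\cdot)=\lambda\big(\cdot\times[0,n^{-1/2}]\big),\qquad M_n=\int q^n\,\mu_n(dq),\qquad g_n=g(n^{-1/2}).$$

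For $p\in K$ and integers $s\ge0$, the lemma gives

$$\mu_n\big(B(p,2^{-s}n^{-1/2})\big)\ge2^{-\gamma(s+1)}g_n,\qquad\mu_n\big(B(p,n^{-1/2})\big)\le C'g_n.$$

For the second bound, use the open set $\{(q,r):h(p,q)<2n^{-1/2},\ r<2n^{-1/2}\}$ together with (2) and (3). Lemmas 7 and 8 now give a constant $C_K$, independent of $n$, such that

$$\mathbb E_p\log^+\frac{g_np^n}{M_n}\le C_K\quad(p\in K),\qquad\mathbb E_p\Big(\frac{M_n}{g_np^n}\Big)^{1/2}\le C_K\quad(p\in\mathscr H).\tag{12}$$

Now suppose that $\mathscr P$ is covered by countably many such sets $K_a$, with measures $\lambda_a$. Choose $w_a>0$ so that $\sum_a\sqrt{w_a}\,C_{K_a}<\infty$ and $\lambda=\sum_aw_a\lambda_a$ is a probability measure. Define $\mu_n$ and $M_n$ from this $\lambda$. Since $M_n$ dominates each of its summands, the first bound in (12) persists on each $K_a$, with a constant depending on $a$. The second persists on all of $\mathscr H$, by subadditivity of the square root. As $\log^+y\le2\sqrt y$, the quantities

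$$L_n(p)=\mathbb E_p\log\frac{g_np^n}{M_n}$$

are absolutely convergent expectations, and $\sup_n\sup_{p\in K_a}|L_n(p)|<\infty$ for each $a$.

Set $M_0=g_0=1$ and $L_0=0$, and define

$$\hat p_n(x;X^n)=\frac{M_{n+1}(X^n,x)}{\int M_{n+1}(X^n,y)\,\nu(dy)}.$$

Use a fixed density when the denominator is zero or infinite. Since $\mu_{n+1}\le\mu_n$ and $\mu_1$ is a probability measure, the denominator is at most $M_n(X^n)$. By (12), it is positive and finite almost surely under each $p\in\mathscr P$. Therefore

$$R_n(p)\le L_{n+1}(p)-L_n(p)+\log(g_n/g_{n+1})=L_{n+1}(p)-L_n(p)+b_n.$$

Summing shows that the budget is met uniformly on each $K_a$. This proves sufficiency in both (a) and (b). □

The *Assouad dimension* of $\mathscr P$ is the infimum of those $s$ for which, with one constant $C$, every $r$-separated subset of $\mathscr P$ has at most $C(\rho/r)^s$ points in any ball of radius $\rho\ge r$. For an arbitrary model it takes the place of the number of parameters.

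**COROLLARY 4.** (i) *For every estimator and every $c\ge0$, the set*

$$\{p\in\mathscr H:\limsup_n nR_n(p)\le c/2\}$$

*has Hellinger packing dimension at most $c$.*

(ii) *For every nonempty $\mathscr P\subset\mathscr H$, the infimum of those $c$ for which the budget $c/2n$ can be met uniformly on $\mathscr P$ equals the Hellinger Assouad dimension of $\mathscr P$.*

**PROOF.** Let $g$ be the gauge of $c/2n$. Equal radii in (3) show that a $g$-thin set has Assouad dimension, and hence packing dimension, at most $c$. Theorem 3(b), applied to each $c'>c$, gives (i).

Conversely, suppose that the counting bound holds with an exponent $s<c$. To verify (3) we may assume $\rho\le2$, by truncating radii. A packing as in Definition 2 has $O(2^{js})$ radii in $(2^{-j-1}\rho,2^{-j}\rho]$. Hence $\sum_ir_i^c=O(\rho^c\sum_j2^{-j(c-s)})=O(\rho^c)$, and the set is $g$-thin. Theorem 3(a) now gives (ii). □

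**EXAMPLE 1 (Covering numbers do not suffice).** Consider the densities $N(\theta,1)$, $0\le\theta\le1$, for which $h$ is comparable to Euclidean distance. Let $\Gamma$ be the middle-thirds Cantor set and $c=\log2/\log3$. An interval of radius $r\le1$ centered in $\Gamma$ has Cantor measure comparable to $r^c$. This implies (3), so the budget $c/2n$ can be met uniformly on $\Gamma$.

Form $\Gamma'$ by adding the midpoint of every removed interval. For $j\ge i$, an interval of length $3^{-i}$ contains $O(2^{j-i})$ midpoints from the first $j$ generations, and all later midpoints are within $3^{-j}$ of $\Gamma$. Thus $\Gamma'$ obeys the same covering bound $O((\rho/r)^c)$ as $\Gamma$. However, the midpoints of the first $J$ generations form a packing when those of generation $j$ receive a small fixed multiple of $3^{-j}$ as radius. Each generation contributes the same amount to $\sum_ir_i^c$, so the sum is unbounded in $J$. No estimator meets $c/2n$ uniformly on $\Gamma'$.

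**EXAMPLE 2 (Corollary 4(i) is sharp for every real $c\ge1$).** We use the fractional Gaussian likelihood familiar from the nonregular problems of Ibragimov and Hasminskii (1981). Let $H=1/c$. Choose $f_\theta\in\ell^2$, $\theta\in\mathbb R$, with $\|f_\theta-f_\eta\|=|\theta-\eta|^H$. The coordinates of a fractional Brownian motion $B_H$ in an orthonormal basis of its Gaussian space will do. Let $\nu$ be the law of a standard normal sequence $\xi$, and let $p_\theta$ be the density of $f_\theta+\xi$. Then

$$h^2(p_\theta,p_\eta)=2-2\exp(-|\theta-\eta|^{2H}/8),$$

so the family has Hausdorff and packing dimension $c$.

Put $M_n=\int p_\eta^n\,d\eta$. By self-similarity, under $p_\theta$ the ratio $M_n/p_\theta^n$ has the law of $n^{-c/2}J$, where

$$J=\int_{\mathbb R}\exp\{B_H(u)-|u|^{2H}/2\}\,du.$$

Jensen's inequality gives $\log J\ge\int_0^1B_H(u)\,du-1/2$. Splitting the integral into the intervals $[j,j+1]$, factoring out $e^{B_H(j)}$ and applying the Cauchy–Schwarz inequality gives

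$$\mathbb EJ^{1/4}\le C\sum_{j\in\mathbb Z}\exp\{|j|^{2H}/16-(|j|-1)_+^{2H}/8\}<\infty.$$

Thus $\log J$ is integrable. The estimator $\hat p_n=M_{n+1}/M_n$ consequently has $R_n(p_\theta)=(c/2)\log(1+1/n)\le c/2n$ for all $\theta$ and all $n\ge1$.

**EXAMPLE 3 (The sums in Definition 1 are needed).** Suppose that distinct $p,q$ both satisfy $nR_n\le1/256$ for all $n\ge m$, and that $h=h(p,q)\le1/(2\sqrt m)$. Take $n=\lfloor1/(4h^2)\rfloor$. By Markov's inequality and (4), the disjoint events $\{h(\hat p_n,p)<h/2\}$ and $\{h(\hat p_n,q)<h/2\}$ have probabilities at least $7/8$ and $3/8$ under $p$, which is impossible. This two-point argument, similar to that of Vovk (2009), shows by separability that $\{p:\limsup_n nR_n(p)<1/256\}$ is countable.

On the other hand, the normal means $\sum_{j\ge1}\omega_j4^{-j^2}$, $\omega_j\in\{0,1\}$, form an uncountable set of Assouad dimension zero. On that set, every budget $c/2n$ with $c>0$ can be met uniformly.

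## 5. An implication for Bayes estimators.

The cumulative risk of a Bayes estimator is customarily bounded above through the prior mass near the true density, as in Lemma 12 of Barron and Hengartner (1998). Theorem 2 involves the actual risks, which may vary with the density. It therefore yields a converse that holds at every density of parametric risk.

**THEOREM 5.** *For every estimator there is a prior probability measure $\mu$ on $\mathscr H$ with the following property. If $p\in\mathscr G(A,m)$ for some $A$ and $m$, then there is a finite $C_p$ such that, for all $N\ge m$,*

$$R(p;m,N)\ge\log\frac1{\mu(B(p,N^{-1/2}))}-C_p\tag{13}$$

*and*

$$R(p;m,N)\ge D\Big(p^N\,\Big\|\int q^N\mu(dq)\Big)-C_p.\tag{14}$$

**REMARK.** The divergence in (14) is the cumulative risk of the Bayes predictive density. For arbitrary processes on a finite alphabet, Ryabko (2018) shows that some Bayes predictor matches any given predictor to within $8\log N+O(\log\log N)$. His bound is more general and is uniform in the source. At the parametric rate, however, that error is at least of the order of the cumulative risk itself, while the error in (14) is bounded in $N$.

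**PROOF OF THEOREM 5.** It suffices to consider integer $A$. Put $n=32m$, and let $\mathscr S$ be a nonempty intersection of $\mathscr G(A,m)$ with a ball of radius $n^{-1/2}$. For $r\le n^{-1/2}$ we have $R(p;n,r^{-2})\le A\lceil\log_2(r^{-2}/n)\rceil$ on $\mathscr S$. Theorem 2(ii) with equal radii thus shows that the closure $K$ of $\mathscr S$ is compact.

Set $f(p,r)=\exp\{-R(p;n,r^{-2})\}$ for $p\in\mathscr S$ and $r\le n^{-1/2}$, and set $f=0$ otherwise. By Theorem 2(ii), Lemma 6 applies. The marginal on $K$ of the resulting measure gives $B(p,2r)$ mass at least $f(p,r)$. With $r=(32N)^{-1/2}$, it therefore gives $B(p,N^{-1/2})$ mass at least $\exp\{-R(p;m,N)-5A\}$, for $p\in\mathscr S$ and $N\ge m$.

Cover each $\mathscr G(A,m)$ by countably many sets $\mathscr S$. Combining all the corresponding marginals with positive weights produces a probability measure $\mu$ satisfying (13). Since $R(p;m,4^sN)\le R(p;m,N)+2As$, Lemma 7 then gives (14), with $C_p$ increased by $\log2+6A$. □

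## APPENDIX: TECHNICAL LEMMAS

The first lemma turns a bound on packings into a measure. It is related to the duality between packings and measures in Cutler (1995), and to the doubling measures of Vol'berg and Konyagin (1988). The finite construction is the local-ratio method for weighted independent sets; see Akcoglu, Aspnes, DasGupta and Kao (2002).

**LEMMA 6.** *Let $K\subset\mathscr H$ be compact, and let $f:K\times(0,1]\to[0,\infty)$ be any function. For $U\subset K\times[0,1]$, let $\Pi(U)$ be the supremum of $\sum_if(p_i,r_i)$ over packings whose pairs belong to $U$. If $\Pi(K\times[0,1])<\infty$, there is a finite Borel measure $\lambda$ on $K\times[0,1]$ such that*

$$\lambda\big(B(p,2r)\times[0,r]\big)\ge f(p,r)\qquad\text{for all }(p,r)\in K\times(0,1],$$

*and $\lambda(U)\le\Pi(U)$ for every relatively open $U$.*

**PROOF.** Take finitely many pairs $(p_i,r_i)$, numbered in order of nondecreasing radius. Write $i\sim j$ if $h(p_i,p_j)\le r_i+r_j$. Successively give the $j$th pair the mass

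$$w_j=\Big(f(p_j,r_j)-\sum_{i<j,\ i\sim j}w_i\Big)_+.$$

The resulting measure satisfies the first inequality for each of these pairs.

Given $U$, run through the pairs in $U$ of positive mass in decreasing order of index, and select each one that is not related by $\sim$ to a pair already selected. The selected pairs form a packing. For a selected $j$,

$$f(p_j,r_j)=w_j+\sum_{i<j,\ i\sim j}w_i.$$

Every positive mass in $U$ appears on the right side of at least one of these equations. The mass of $U$ is therefore at most $\Pi(U)$.

By the portmanteau theorem, the measures satisfying all the upper bounds form a weakly compact set, and each lower bound defines a closed subset of it. We have shown that these subsets have the finite intersection property. Their intersection is thus nonempty. □

For the remaining lemmas, and throughout the paper, we fix a jointly measurable version of $(q,x)\mapsto q(x)$, which exists because $\mathscr H$ is separable. Let $\mu$ be a finite Borel measure on $\mathscr H$ and put $M=\int q^n\mu(dq)$. The use of total variation to bound $M$ below goes back to Le Cam (1973).

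**LEMMA 7.** *Let $\eta,a>0$, and suppose that $\mu(B(p,2^{-s}n^{-1/2}))\ge\eta e^{-as}$ for all integers $s\ge0$. Then*

$$\mathbb E_p\log^+(\eta p^n/M)\le\log2+3a.$$

**PROOF.** Let $M^{(s)}$ be the normalized mixture of $q^n$ over the $s$th ball. By (4), its total variation distance from $p^n$ is at most $2^{-s}$. Hence $\{M^{(s)}<p^n/2\}$ has probability at most $2^{1-s}$ under $p$. Off this event, $\log(\eta p^n/M)\le\log2+as$. The result follows on integrating the tail, because $\sum_{s\ge0}\min(1,2^{1-s})=3$. □

The last lemma uses the convexity argument for Hellinger balls of Birgé (1983) and Le Cam (1986).

**LEMMA 8.** *Let $r=n^{-1/2}$, and let $\mu$ be carried by a compact set $K$. Suppose that $\mu(B(q,r))\le\eta$ for all $q\in K$, and that for $t\ge1$ every $r$-separated subset of $K$ has at most $Ct^\gamma$ points in any ball of radius $tr$. Then, for every $p\in\mathscr H$,*

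$$\mathbb E_p(M/p^n)^{1/2}\le C'\sqrt\eta,$$

*where $C'$ depends only on $C$ and $\gamma$.*

**PROOF.** Choose a maximal $r$-separated set $\{q_j\}$ in $K$, and partition $K$ into Borel cells contained in the balls $B(q_j,r)$. Consider the normalized mixture of $q^n$ over a cell of positive mass. Each of its successive predictive densities is a mixture of members of $B(q_j,r)$. It lies in that ball, since $h^2(q_j,\cdot)$ is convex. Its affinity with $p$ is therefore at most $1-(h(p,q_j)-r)_+^2/2$.

Integrate out the $n$ coordinates, beginning with the last, and use subadditivity of the square root over the cells. This gives

$$\int\sqrt{p^nM}\,d\nu^n\le\sqrt\eta\,\sum_j\exp\Big\{-\tfrac12\big(h(p,q_j)/r-1\big)_+^2\Big\}.$$

Grouping the terms by the integer part of $h(p,q_j)/r$ bounds the sum by $C\sum_{t\ge1}t^\gamma e^{-(t-2)_+^2/2}<\infty$. □
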